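# Minimum Error Correction Can Need Exponentially More Reads Than Its Least-Squares Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical matrix completion with latent row groups is commonly posed as minimizing the number of mismatched entries, a problem known as minimum error correction (MEC). The LCMC method of Zhang and Lin replaces it by a least-squares relaxation and rounds the result. We show that solving the original problem instead can require exponentially more data.

Our model has a fixed number of groups of comparable sizes, at most polynomially many rows, and independent observations and uniform label flips at fixed rates. All recovery thresholds concern global minimizers. Suppose that the two closest row patterns differ in $m^\alpha$ of the $m$ columns, where $0<\alpha<1$. Exact recovery by MEC then needs $\Theta(m^{1-\alpha})$ rows, whereas the rounded relaxation needs $\Theta(m^{\max\{1-2\alpha,0\}}\log m)$. We determine both thresholds with sharp constants. For binary labels, every label-symmetric entrywise loss that is not equivalent to least squares needs $\Omega(m^{1-\alpha})$ rows on a set of error rates of positive measure. Finally, a lower bound on the group sizes brings MEC down to $\Theta(\log m)$ rows for every $\alpha$.

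## 1 Introduction

Matrix completion asks for a structured matrix to be recovered from a noisy sample of its entries. For real-valued data the structure is usually low rank. For nominal data, a natural substitute is that the $n$ rows are copies of $k$ unknown patterns of length $m$ over $l$ labels. In viral quasispecies analysis the rows are *reads*, the patterns are *strains*, and the columns are *sites*.

Zhang and Lin [1] encode the entries observed on a set $\Omega$ as a one-hot tensor $\mathcal R\in\{0,1\}^{n\times m\times l}$ and consider

$$
\min_{U,\mathcal V}\ \tfrac12\|P_\Omega(\mathcal R-U\mathcal V)\|^2 .\tag{P0}
$$

Here $U\in\{0,1\}^{n\times k}$ has one-hot rows, $\mathcal V\in\{0,1\}^{k\times m\times l}$ has one-hot fibers $\mathcal V_{aj:}$, and $P_\Omega$ sets unobserved fibers to zero. The objective counts mismatches. Thus (P0) is the MEC problem [2], and under uniform label flips it is maximum likelihood.

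Their method, LCMC, has two loops. The inner loop works on the relaxation

$$
\min_{U,\mathcal V}\ \tfrac12\|P_\Omega(\mathcal R-U\mathcal V)\|^2,\qquad \text{each }\mathcal V_{aj:}\text{ in the probability simplex},\tag{P1}
$$

with $U$ as before, and then rounds each fiber to its largest coordinate. This is the $k$-POD objective [3] for one-hot data. The outer loop selects the number of groups from ratios of successive objective values.

The analysis in [1] concerns convergence of the inner iteration. It does not say when either problem has the true matrix as its solution. Since (P1) is introduced for tractability, two improvements suggest themselves: solve (P0) exactly, or use a loss designed for categorical data.

One line of earlier research gives sharp thresholds for completing discrete matrices with clustered rows. Ahn et al. [4] treat two equal groups, and Jo and Lee [5] allow several unequal groups. Both assume that the patterns differ in a constant fraction of the columns. Majidian et al. [6] show by examples and simulation that an incorrect haplotype can have a lower MEC score than the true one.

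Another line concerns fully observed Gaussian mixtures in high dimension. Sharp thresholds were found by Ndaoud [7] for two symmetric components, and by Chen and Yang [8] for equal group sizes. Even, Giraud and Verzelen [9] analyze exact $k$-means up to constant factors.

Strains of one virus, however, are often close, so that their minimum distance $d$ is much smaller than $m$. In this regime a further obstruction appears. A group containing a bounded number of reads can absorb order $m$ sequencing errors, while separating the two closest strains removes only order $nd$ mismatches. This is an incidental-parameter effect of the kind described by Neyman and Scott [10]. We determine its exact size for (P0) and, for binary labels, which losses are free of it.

Our contributions hold under Assumption 1 below, which fixes $k$, $l$ and the observation and error rates, and requires comparable group sizes and $n\le m^{O(1)}$.

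- **A sharp lower bound for MEC.** We find the exact recovery threshold of (P0), which requires $n$ of order at least $m/d$ (Theorem 1). Below this bound, and for $d\to\infty$, no fixed number of extra groups helps. The error curve also has no elbow at $k$ (Corollary 1).
- **An exponential separation.** For $d/\ln n\to\infty$ we find the exact threshold of (P1) with rounding (Theorem 2). When $d=m^\alpha$ and $1/2\le\alpha<1$, it is logarithmic in $m$, while that of (P0) is polynomial.
- **Uniqueness of least squares.** For $l=2$, every label-symmetric entrywise loss not equivalent to least squares needs $\Omega(m/d)$ reads on a set of error rates of positive measure (Theorem 3).
- **A repair.** Forbidding small groups in (P0) gives recovery at the threshold for decoding when either the groups or the strains are known. This threshold is attained in polynomial time if the fixed parameters are known (Theorem 4).

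Section 2 sets up the model. Section 3 proves the thresholds for (P0) and (P1), and Section 4 treats other losses and size constraints. Section 5 specializes the results to closely related strains, and Section 6 lists open questions.

## 2 Problem formulation

### 2.1 Notations

We write $\operatorname{dist}$ for Hamming distance, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $e_y$ for the one-hot vector of label $y$. The observed sites of read $i$ form the set $\Omega_i$. "Whp" means with probability tending to one.

For positive sequences, $x\succ y$ means $\liminf x/y>1$, and $x\prec y$ means $\limsup x/y<1$. Positive constants $c,C$ may depend on the fixed parameters and on the margins in these relations. Dependence on an auxiliary $\epsilon$ is shown by a subscript.

### 2.2 Observation model

**Assumption 1.** Fix $k,l\ge2$, $q\in(0,1]$, $p\in(0,1-1/l)$ and $\pi>0$. Let $n,m\to\infty$ with $\ln n=O(\ln m)$.

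- The strains $v_1,\dots,v_k\in[l]^m$ are distinct and otherwise arbitrary.
- Row $i$ of $R^*$ is $v_{z^*(i)}$, and strain $a$ has $n_a\ge\pi n$ reads.
- Independently, each entry is observed with probability $q$. An observed entry is changed with probability $p$ to a uniformly chosen other label.

The observed matrix is $R$. Put $n_{\min}=\min_a n_a$, $d_{ab}=\operatorname{dist}(v_a,v_b)$ and $d=\min_{a\ne b}d_{ab}$.

We identify $U$ with an assignment $z$, whose groups $J_a=z^{-1}(a)$ may be empty. The true groups are $J_a^*$. Let $h(z)=\#\{i:z(i)\ne z^*(i)\}$. An assignment with $k$ groups is *$\epsilon$-far* if $h(z)>\epsilon n$ under every relabeling of its groups.

**Definition 1.** A problem *recovers* $R^*$ if whp every global minimizer, after rounding in the case of (P1), completes the matrix to $R^*$. It *fails* if whp no global minimizer does.

With $k$ groups, a correct completion requires $z=z^*$ up to relabeling.

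### 2.3 Baseline conditions

Let $X$ equal $1$ with probability $q(1-p)$, equal $-1$ with probability $qp/(l-1)$, and equal $0$ otherwise. Put $\psi(\lambda)=-\ln\mathbb Ee^{-\lambda X}$ and

$$
\theta=1-\frac{pl}{l-1},\qquad 
\beta=\max_{\lambda>0}\psi(\lambda)=-\ln\Big(1-q\big(\sqrt{1-p}-\sqrt{p/(l-1)}\big)^2\Big).
$$

Then $\mathbb EX=q\theta>0$. Let $S_t$ be a sum of $t\ge1$ independent copies of $X$. Chernoff's bound and Cramér's theorem [11] give

$$
\mathbb P(S_t\le0)\le e^{-\beta t},\qquad \mathbb P(S_t<0)\ge c_\epsilon e^{-(\beta+\epsilon)t}\quad(\epsilon>0).\tag{1}
$$

For $A\subseteq[n]$ and $w\in[l]^m$, define the *excess cost*

$$
F(A,w)=\sum_{i\in A}\sum_{j\in\Omega_i}\big(\mathbf 1_{\{R_{ij}\ne w_j\}}-\mathbf 1_{\{R_{ij}\ne R^*_{ij}\}}\big),
$$

and set

$$
F(A)=\min_wF(A,w),\qquad \Phi(A)=\min_w\sum_{i\in A}\operatorname{dist}(R^*_{i:},w).
$$

Each cell with $w_j\ne R^*_{ij}$ contributes an independent copy of $X$ to $F(A,w)$, and the other cells contribute zero. Problem (P0) minimizes $\sum_aF(J_a)$. The true solution has excess cost zero.

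Consider the conditions

$$
\beta n_{\min}\succ\ln m\qquad\text{and}\qquad\beta d\succ\ln n.\tag{B}
$$

They are the analogue of the conditions in [4, 5]. Parts (i)–(iii) below adapt the standard arguments for such conditions.

**Proposition 1.**

(i) If $\beta n_{\min}\prec\ln m$, then whp, in some true group and at some site, a wrong label is observed strictly more often than the correct one.

(ii) If $\beta d\prec\ln n$, then whp some read has strictly fewer mismatches with another strain than with its own.

(iii) Under (B) there is $\epsilon_0\in(0,\pi)$ such that whp every solution of (P0) with $h(z)\le\epsilon_0n$, other than the true solution, has positive excess cost.

(iv) If $0<\epsilon<\pi$ and $z$ is $\epsilon$-far, then some group contains at least $\epsilon n/k^2$ reads of each of two strains. In particular, $\sum_a\Phi(J_a)\ge\epsilon nd/k^2$.

*Proof.* (i), (ii): Apply the lower bound in (1) to $m$ independent sites with $t=n_{\min}$, or to at least $\pi n$ independent reads with $t=d$.

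(iii): Suppose that $h$ reads are moved and that the representatives differ from the true strains in $t$ entries in total. By the triangle inequality, at least $t(n_{\min}-2h)+hd$ cells are completed wrongly. There are at most $(kn)^h(klm)^t$ such solutions. By (1), the probability that one of them has nonpositive excess cost is at most

$$
\sum_{(h,t)\ne(0,0)}\big(kn\,e^{-\beta d}\big)^h\big(klm\,e^{-\beta(n_{\min}-2\epsilon_0n)}\big)^t .
$$

This tends to zero for small $\epsilon_0$.

(iv): Call a strain heavy in a group if it has at least $\epsilon n/k^2$ reads there. Every strain is heavy somewhere. If no group has two heavy strains, heaviness is a bijection between strains and groups, and it misassigns fewer than $\epsilon n$ reads. This proves the first claim. For the second, pair reads of the two strains and apply the triangle inequality. ∎

## 3 Limits of LCMC: Sharp recovery thresholds

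### 3.1 Inner loop: The discrete problem

Consider $s$ reads with true label $1$ at a site, and let $N_y$ count those observed with label $y$. Define

$$
\gamma_s=\mathbb E\big[\max_yN_y-N_1\big],\qquad \gamma=\max_{s\ge1}\gamma_s .
$$

The maximum is positive and attained, because $\gamma_1=qp$ and $\gamma_s\le sl\,e^{-\beta s}$. Thus $\gamma m$ is the expected gain from fitting noise with a group of the best size.

Such a group becomes available only when strains share representatives. The cost of sharing is measured by

$$
\Phi_r=\min_{w_1,\dots,w_r\in[l]^m}\sum_{a=1}^kn_a\min_{t\le r}\operatorname{dist}(v_a,w_t),\qquad 
\Phi_*=\min_{1\le r<k}\frac{\Phi_r}{k-r}.
$$

Note that $\Phi_r=0$ for $r\ge k$. A string is at distance less than $d/2$ from at most one strain, and the closest pair of strains can share a representative. Therefore

$$
n_{\min}d/2\le\Phi_*\le\Phi_{k-1}\le nd/2 .\tag{2}
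$$

For $k=2$ we have $\Phi_*=n_{\min}d$.

**Proposition 2.** For every $\epsilon\in(0,1/2)$ there is a constant $s_0$ such that whp the following hold for all $A\subseteq[n]$.

(i) If $|A|\le s_0$, then $F(A)\ge-(\gamma+\epsilon)m$.

(ii) If $|A|>s_0$, then $F(A)\ge(1-\epsilon)q\theta\,\Phi(A)-\epsilon m-C_\epsilon n$.

(iii) If $|A|\ge(\ln m)/\beta$, then $F(A)\ge c\,\Phi(A)-Cn$.

*Proof.* (i): We prove this for any fixed $s_0$. The quantity $-F(A)$ is a sum of $m$ independent terms in $[-s_0,s_0]$. The term for a site is the largest label count minus the number of correctly observed entries.

An observed label can be generated by keeping the true label with probability $\theta$, and otherwise drawing uniformly from $[l]$. Condition on which entries are observed and which are kept, and suppose that $t$ are kept. The count vector is then $u+Z$, where $u$ is a convex combination of $te_1,\dots,te_l$ and $Z$ has exchangeable coordinates. The function $u\mapsto\mathbb E\max_y(u_y+Z_y)$ is convex and symmetric, so it is largest at $te_1$.

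The expected number of correct entries does not depend on the true labels. Hence each term has mean at most $\gamma_{|A|}\le\gamma$. Hoeffding's inequality and a union bound over at most $(n+1)^{s_0}$ sets prove (i).

(ii), (iii): Fix $\delta\in(0,1)$ and $\lambda>0$ with $\psi=\psi(\lambda)>0$. At a given site, let $H_y$ count the reads of $A$ whose true label is not $y$, and let $H=\min_yH_y$. The values $H$ sum to $\Phi(A)$ over the sites. The site contributes a factor of at most $\sum_ye^{-\psi H_y}$ to $\mathbb Ee^{-\lambda F(A)}$.

If $H=0$, this factor is at most $1+le^{-\psi|A|}$. If $H\ge1$, all labels except one have $H_y\ge\max\{H,|A|/2\}$. The factor is then at most

$$
e^{-(1-\delta)\psi H}\big(e^{-\delta\psi}+le^{-\delta\psi|A|/2}\big)\le e^{-(1-\delta)\psi H},
$$

once $|A|$ exceeds a constant. We multiply over the sites and apply Markov's inequality. With probability at least $1-(2/e)^n$, all such sets satisfy

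$$
\lambda F(A)\ge(1-\delta)\psi\,\Phi(A)-ml\,e^{-\psi|A|}-n .
$$

Since $\psi'(0)=q\theta$, part (ii) follows by taking $\lambda,\delta$ small and then $s_0$ large. For (iii), take $\delta=1/2$ and $\psi(\lambda)=\beta$, so that $ml\,e^{-\psi|A|}\le l$. ∎

**Theorem 1.** Let Assumption 1 hold.

(i) If (B) holds and $q\theta\Phi_*\succ\gamma m$, then (P0) recovers $R^*$.

(ii) If $\beta n_{\min}\prec\ln m$, or $\beta d\prec\ln n$, or $q\theta\Phi_*\prec\gamma m$, then (P0) fails.

(iii) Suppose that $q\theta\Phi_*\prec\gamma m$ and $d\to\infty$, and allow a fixed number $K\ge k$ of groups. There is a constant $s_0$ such that whp every minimizer has at most $k-1$ groups with more than $s_0$ reads. It therefore completes at least $n_{\min}-Ks_0$ rows wrongly.

*Proof.* Let $F_K$ be the optimal excess cost with $K$ groups. We first give an upper and a lower bound.

For $r\le\min\{K,k\}$, form $K-r$ disjoint groups of $s$ reads from one strain, where $\gamma_s=\gamma$, and fit each by plurality vote. By the law of large numbers, each has excess cost $-(\gamma+o(1))m$ whp. Assign every other read to the string nearest its strain among $r$ strings attaining $\Phi_r$. These reads contribute a copy of $S_t$ with $t\le\Phi_r$. Hence, for each fixed $\epsilon>0$, whp

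$$
F_K\le(1+\epsilon)q\theta\Phi_r-(K-r)\gamma m+\epsilon m .\tag{3}
$$

Conversely, take $s_0$ from Proposition 2, and call a group large if it has more than $s_0$ reads. Suppose that an assignment has exactly $r$ large groups. Then $r\ge1$, since $n\to\infty$. These groups contain all but $Ks_0$ reads of each strain, so their values of $\Phi$ sum to at least $(1-o(1))\Phi_r$. Thus whp every such assignment satisfies

$$
\sum_aF(J_a)\ge(1-2\epsilon)q\theta\Phi_r-(K-r)\gamma m-K\epsilon m-KC_\epsilon n .\tag{4}
$$

(i): Here $d\to\infty$. By (2), $n=o(\Phi_*)$ and $m=O(nd)$. For small $\epsilon$, the right side of (4) is positive whenever $K=k$ and $r<k$. A minimizer has nonpositive excess cost, so all its groups are large. Proposition 2(ii) then gives

$$
\sum_a\Phi(J_a)\le C\epsilon m+C_\epsilon n<\epsilon_0nd/k^2
$$

for small $\epsilon$ and large $n$. By Proposition 1(iv), the minimizer is not $\epsilon_0$-far. By Proposition 1(iii), it is the true solution up to relabeling.

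(ii): The first two cases follow from Proposition 1(i) and (ii). In the third, apply (3) with $K=k$ and an $r$ attaining $\Phi_*$. This gives $F_k<0$.

(iii): The same choice of $r$ gives $F_K\le-(K-k)\gamma m-cm$. By (2), $n=o(m)$. So (4) bounds the excess cost of any assignment with at least $k$ large groups from below by $-(K-k)\gamma m-K\epsilon m-o(m)$. For small $\epsilon$, such an assignment is not optimal. Some strain is therefore not the representative of any large group, and all its reads in large groups are completed wrongly. ∎

### 3.2 Outer loop: Loss of the elbow

In [1], $\mathrm{SSE}_K$ is defined as twice the optimal value of (P0) with $K$ groups. The number of groups is selected from the ratios $\rho_K=\mathrm{SSE}_{K+1}/\mathrm{SSE}_K$. Below the new threshold, the step from $k-1$ to $k$ looks like each subsequent step to first order.

**Corollary 1.** Let Assumption 1 hold, with $d\to\infty$ and $q\theta\Phi_*\prec\gamma m$. For every fixed $K\ge k-1$, whp

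$$
1-\rho_K=(1+o(1))\,\frac{\gamma}{pqn}.
$$

*Proof.* By (2), $n=o(m)$ and $\Phi_{k-1}=O(m)$. Let $M=\min_{r\ge1}\{q\theta\Phi_r+r\gamma m\}$, so that $M=O(m)$. By hypothesis, this minimum is attained at some $r\le k-1$. Letting $\epsilon\to0$ in (3) and (4) gives $F_K=M-K\gamma m+o(m)$ for every fixed $K\ge k-1$. Finally, $\mathrm{SSE}_K/2$ equals $F_K$ plus the number of observed flips, which is $(1+o(1))pqnm$. ∎

### 3.3 Inner loop: The relaxed problem

Let $\Sigma_y$ be the covariance matrix of an observed one-hot label whose true value is $y$. Its trace and the number $\tau^2=\operatorname{tr}\Sigma_y^2>0$ do not depend on $y$. Put

$$
\Psi_*=\min_{a\ne b}\ d_{ab}^2\,\frac{n_an_b}{n_a+n_b}.
$$

Under least squares, every group observed at a site has the same expected gain from fitting noise there, whatever its size. This classical fact from the analysis of variance (see [12] for categorical data) removes the term $\gamma m$ and leaves only fluctuations. The decomposition in Step 1 below is standard for $k$-means; compare [9].

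**Theorem 2.** Let Assumption 1 hold, with $d/\ln n\to\infty$.

(i) If $\beta n_{\min}\succ\ln m$ and $q^2\theta^4\Psi_*\succ2\tau^2m\ln n$, then (P1) recovers $R^*$.

(ii) If $\beta n_{\min}\prec\ln m$ or $q^2\theta^4\Psi_*\prec2\tau^2m\ln n$, then (P1) fails.

*Proof.* Given $z$, the optimal fibers are group means, and rounding is plurality voting. Proposition 1(i) settles the case $\beta n_{\min}\prec\ln m$. Passing to subsequences, we may therefore assume that $\liminf\beta n_{\min}/\ln m\ge1$. Under (i), voting in the true groups is correct whp by Proposition 1(iii). It remains to decide whether $z^*$ is optimal.

Let $N_{aj}$ count the reads of strain $a$ observed at site $j$. Since $e^{-\beta}>1-q$, there is $t\in(0,1)$ with $1-q+qt<e^{-\beta}$. Markov's inequality for $t^{N_{aj}}$ and a union bound show that, for some $c_0\in(0,\pi)$, whp

$$
N_{aj}\ge c_0n\quad\text{for all }a,j.\tag{5}
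$$

*Step 1: Decomposition.* Let $Y_j\in\mathbb R^{n\times l}$ have rows $\mathcal R_{ij:}$, which are zero when unobserved. Put $\mu_j=\mathbb E[Y_j\mid\Omega]$ and $\xi_j=Y_j-\mu_j$, and write $\xi_{ij}$ for the rows of $\xi_j$. An observed row of $\mu_j$ equals $\theta e_{R^*_{ij}}+(1-\theta)\mathbf 1/l$.

Let $u_{aj}\in\{0,1\}^n$ indicate the reads of $J_a$ observed at $j$. Let $\Pi_j$ be the orthogonal projection onto the span of $u_{1j},\dots,u_{kj}$. Stars refer to $z^*$.

Twice the optimal cost for $z$ is $\sum_j\|(I-\Pi_j)Y_j\|^2$. Its excess over the value for $z^*$ is $\Delta(z)=\Delta_1+\Delta_2+\Delta_3$, where

$$
\Delta_1=\sum_j\|(I-\Pi_j)\mu_j\|^2,\quad 
\Delta_2=2\sum_j\langle(I-\Pi_j)\mu_j,\xi_j\rangle,\quad 
\Delta_3=\sum_j\langle\xi_j,(\Pi_j^*-\Pi_j)\xi_j\rangle .
$$

On (5), we have $\mathbb E[\Delta_3\mid\Omega]=\operatorname{tr}\Sigma_1\cdot\sum_j(k-\operatorname{rank}\Pi_j)\ge0$.

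Condition on $\Omega$, and apply the Hoeffding and Hanson–Wright inequalities [13] to each label coordinate. For fixed matrices $G_j,M_j$ and $t\ge1$, with probability at least $1-Ce^{-t}$,

$$
\Big|\sum_j\langle G_j,\xi_j\rangle\Big|\le C\Big(t\sum_j\|G_j\|^2\Big)^{1/2},\tag{6}
$$

$$
\Big|\sum_j\big(\langle\xi_j,M_j\xi_j\rangle-\mathbb E\langle\xi_j,M_j\xi_j\rangle\big)\Big|\le C\Big(t\sum_j\|M_j\|^2\Big)^{1/2}+Ct\max_j\|M_j\|.\tag{7}
$$

*Step 2: Far assignments.* Assume (i), so that $m\ln n=O(nd^2)$, and fix $\epsilon\in(0,\pi)$. By Proposition 1(iv), an $\epsilon$-far assignment has a group containing at least $\epsilon n/k^2$ disjoint pairs of reads from two different strains. A pair contributes at least $\theta^2$ to $\Delta_1$ at each site where its strains differ and both reads are observed.

A binomial tail bound gives $\Delta_1\ge c_\epsilon nd$, except with probability $e^{-c_\epsilon nd}$. Since $d\to\infty$, this holds whp for all far assignments at once. Taking $t=2n\ln k$ in (6) and (7) gives, uniformly in $z$,

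$$
|\Delta_2|\le C\sqrt{n\Delta_1},\qquad\Delta_3\ge-C(\sqrt{nm}+n)=-o(nd).
$$

Thus whp every $\epsilon$-far assignment has $\Delta(z)>0$.

*Step 3: Near assignments.* For $i\in J_a^*$ and $b\ne a$, put $X_{ib}=F(\{i\},v_b)$ and

$$
L_{ib}=2\sum_j\Big\langle\xi_{ij},\ \frac1{N_{aj}}\sum_{i'\in J_a^*\setminus\{i\}}\xi_{i'j}-\frac1{N_{bj}}\sum_{i'\in J_b^*}\xi_{i'j}\Big\rangle .
$$

Suppose that $z$ moves a set $T$ of $h$ reads, where $1\le h\le c_0n/2$. Put $D=\sum_{i\in T}d_{z^*(i)z(i)}$. We claim that whp, for all such $z$,

$$
\Big|\Delta(z)-\sum_{i\in T}\big(2\theta X_{iz(i)}+L_{iz(i)}\big)\Big|\le C\sqrt{\frac hn}\left(D+h\sqrt{\frac{m\ln n}n}\right).\tag{8}
$$

We use (6) and (7) with $t=2h\ln(kn)$, which permits a union bound over $z$ and $h$. Note that $t\le D$ for large $n$.

Let $\nu_j$ have observed rows $\theta(e_{v_{z^*(i)}(j)}-e_{v_{z(i)}(j)})$, with all other rows zero. The columns of $\mu_j-\nu_j$ lie in the range of $\Pi_j$. Hence

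$$
\Delta_1+\Delta_2=\sum_j\big(\|\nu_j\|^2+2\langle\nu_j,\xi_j\rangle\big)-\sum_j\big(\|\Pi_j\nu_j\|^2+2\langle\Pi_j\nu_j,\xi_j\rangle\big).
$$

The first sum equals $2\theta\sum_{i\in T}X_{iz(i)}$. Each $\nu_j$ has at most $h$ nonzero rows, and $\|u_{aj}\|^2\ge c_0n/2$. By Cauchy–Schwarz, $\sum_j\|\Pi_j\nu_j\|^2\le CDh/n$. So (6) bounds the absolute value of the second sum by $CD\sqrt{h/n}$.

Next write $u_{aj}=u^*_{aj}+\delta_{aj}$. Then

$$
\Pi_j-\Pi_j^*=\sum_a\frac{u^*_{aj}\delta_{aj}^\top+\delta_{aj}u_{aj}^{*\top}}{N_{aj}}
+\sum_a\left[\frac{\delta_{aj}\delta_{aj}^\top}{N_{aj}}+u_{aj}u_{aj}^\top\Big(\frac1{\|u_{aj}\|^2}-\frac1{N_{aj}}\Big)\right].
$$

The off-diagonal part of the first sum contributes exactly $\sum_{i\in T}L_{iz(i)}$ to $\Delta_3$. Its diagonal part and the second sum have norm at most $Ch/n$. Their combined quadratic form has conditional mean zero, because $\Delta_3$ and each $L_{ib}$ do. By (7), that form is at most $C(h/n)(\sqrt{mt}+t)$ in absolute value. This proves (8).

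*Step 4: The most vulnerable read.* Put $\sigma_{ab}^2=4\tau^2m(1/n_a+1/n_b)$. We claim that whp

$$
\min_{i\in J_a^*}L_{ib}\ge-(1+o(1))\,\sigma_{ab}\sqrt{2\ln n},\quad\text{with asymptotic equality if }d_{ab}=o(m).\tag{9}
$$

Cover $J_a^*$ by $O(\ln^3n)$ blocks of $n_0=\lceil n/\ln^3n\rceil$ reads each. For a block $T_0$, let $G_j$ be the mean observed noise at site $j$ in $J_a^*\setminus T_0$, minus the corresponding mean in $J_b^*$. For $i\in T_0$, put $\tilde L_i=2\sum_j\langle\xi_{ij},G_j\rangle$.

The difference $L_{ib}-\tilde L_i$ is a centered quadratic form with $\|M_j\|\le C\sqrt{n_0}/n$. By (7) with $t=3\ln n$, it is $o(\sigma_{ab})$ for all blocks and reads whp.

Condition now on the masks and labels of the reads outside $T_0$. The variables $\tilde L_i$ are then independent and identically distributed. Each is a sum of independent centered terms, with variance

$$
\hat\sigma^2=4q\sum_jG_j^\top\Sigma_{v_a(j)}G_j .
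$$

By (6), whp all these terms are bounded by $C\sqrt{(\ln m)/n}$.

We next estimate $\hat\sigma^2$. Given a mask satisfying (5), it has variance $O(m/n^2)$ and mean

$$
(4q+o(1))\sum_j\left(\frac{\tau^2}{N_{aj}}+\frac{\operatorname{tr}(\Sigma_{v_a(j)}\Sigma_{v_b(j)})}{N_{bj}}\right).
$$

The trace lies in $[0,\tau^2]$, and it equals $\tau^2$ where the two strains agree. By (5) and the law of large numbers, $\sum_j1/N_{aj}=(1+o(1))m/(qn_a)$ whp for every strain $a$. Chebyshev's inequality therefore gives $c\,\sigma_{ab}\le\hat\sigma\le(1+o(1))\sigma_{ab}$ for all blocks whp. If $d_{ab}=o(m)$, it gives $\hat\sigma=(1+o(1))\sigma_{ab}$.

We use Kolmogorov's exponential bounds [14, Theorem 5.2.2]. They state that a sum $Z$ of independent centered terms, each bounded by $b_0$, with total variance $\sigma^2$, satisfies

$$
\ln\mathbb P(Z\le-y\sigma)\sim-y^2/2\qquad\text{when }y\to\infty\text{ and }yb_0/\sigma\to0 .
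$$

For fixed $\eta\in(0,1)$, the conditional probability of $\tilde L_i\le-(1\pm\eta)\hat\sigma\sqrt{2\ln n}$ is thus $n^{-(1\pm\eta)^2+o(1)}$. A union bound over the reads proves the inequality in (9). Independence of the $n^{1-o(1)}$ reads in one block proves the equality.

*Step 5: Conclusion.* Since $d/\ln n\to\infty$, Hoeffding's inequality gives $X_{ib}=(1+o(1))q\theta d_{ab}$ for all $i$ and $b$ whp.

Under (i), we have $2q\theta^2d_{ab}\succ\sigma_{ab}\sqrt{2\ln n}$ for every pair of strains. By (8) and (9), $\Delta(z)\ge(c-C\sqrt\epsilon)D>0$ whenever $1\le h(z)\le\epsilon n$, provided that $\epsilon$ is small. Together with Step 2, this proves (i).

In the remaining case of (ii), some pair has $2q\theta^2d_{ab}\le(1-c)\sigma_{ab}\sqrt{2\ln n}$. In particular, $d_{ab}=o(m)$. Move the read attaining the minimum in (9) to group $b$. By (8) with $h=1$, this gives $\Delta(z)<0$, so $z^*$ is not optimal. ∎

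## 4 Beyond LCMC: Other losses and size constraints

### 4.1 Uniqueness of least squares for binary labels

Let $l=2$. Allow the entries of a representative to range over any set, and charge an observed label $y$ a finite loss $\ell(y,v)\ge0$ against an entry $v$. Suppose that a group has $N$ observations at a site, a fraction $x$ of them equal to $2$. Its optimal cost there is $Ng(x)$, where

$$
g(x)=\inf_v\{(1-x)\ell(1,v)+x\,\ell(2,v)\}.
$$

This function is continuous and concave on $[0,1]$. We assume label symmetry, $g(x)=g(1-x)$, and subtract a constant so that $g(0)=g(1)=0$. Such a function is called an *impurity*. Let $(\mathrm P_g)$ be the problem of minimizing the total cost over assignments with $k$ groups. Losses with proportional impurities are *equivalent*.

Problem (P0) has impurity $\min\{x,1-x\}$, and the logarithmic loss gives the binary entropy. Problem (P1) has impurity

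$$
\chi(x)=x(1-x).
$$

Let $N\sim\mathrm{Bin}(s,q)$ and, given $N$, let $N\hat x\sim\mathrm{Bin}(N,x)$. The expected gain from fitting noise with $s$ reads is

$$
B_sg(x)=\mathbb E\big[N\,(g(x)-g(\hat x))\big],
$$

where the bracket is zero if $N=0$. The operator $B_s$ is linear and annihilates affine functions. Moreover, $B_s\chi=(1-(1-q)^s)\chi$.

Given $N\ge1$, the second, third and fourth central moments of $\hat x$ are $\chi/N$, $\chi\chi'/N^2$ and $3\chi^2/N^2+O(N^{-3})$. Let $G$ be smooth and put $\varphi=-G''$. Taylor's formula gives, at each $x\in(0,1)$ as $s\to\infty$,

$$
B_sG=\frac{\chi\varphi}2+\frac1{qs}\Big(\frac{\chi\chi'\varphi'}6+\frac{\chi^2\varphi''}8\Big)+o(1/s)
=\frac{\chi\varphi}2+\frac{\chi^{2/3}}{8qs}\big(\chi^{4/3}\varphi'\big)'+o(1/s).\tag{10}
$$

For a general impurity, $-g''$ is a nonnegative measure on $(0,1)$. Let $\kappa$ be the density of its absolutely continuous part. Almost every $x$ is *regular*, meaning that

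$$
g(x+t)=g(x)+g'(x)t-\kappa(x)t^2/2+o(t^2).
$$

At a regular point the remainder is at most $\epsilon t^2+C_\epsilon t^4$ in absolute value. Hence $B_sg(x)\to B_\infty g(x):=\chi(x)\kappa(x)/2$. This is Voronovskaya's formula for Bernstein polynomials.

**Proposition 3.** Let $q\in(0,1]$, and let $g$ be an impurity. If $\sup_sB_sg\le B_\infty g$ almost everywhere, then $g$ is a multiple of $\chi$.

*Proof.* Put $\bar\kappa=(2/\chi)\sup_sB_sg$ on $(0,1)$. This function is symmetric and lower semicontinuous, and it takes values in $[0,\infty]$. By hypothesis, $\bar\kappa=\kappa$ almost everywhere.

We first show that $\bar\kappa$ is constant. Otherwise, by symmetry, there are $x_1<x_2$ and $a\in\mathbb R$ with $\bar\kappa(x_1)>a>\bar\kappa(x_2)$. On $[x_1,1)$ define

$$
\Gamma(x)=\int_{x_1}^x\chi(t)^{-4/3}\,dt,\qquad\varphi_0=a-\delta\ln(1+\Gamma),
$$

where $\delta>0$ is small enough that $\varphi_0(x_2)>\bar\kappa(x_2)$.

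The function $\bar\kappa-\varphi_0$ is positive at $x_1$ and negative at $x_2$. It tends to infinity at $1$, because $\Gamma$ does. It therefore attains its minimum at an interior point $x_0$. Adding this minimum to $\varphi_0$ gives a function $\varphi\le\bar\kappa$ with $\varphi(x_0)=\bar\kappa(x_0)$.

Choose a smooth $G$ on $[0,1]$ with $-G''=\varphi$ near $x_0$. Near $x_0$ we have $-g''\ge\kappa\,dx\ge\varphi\,dx$ as measures, so $g-G$ is concave there. Thus $g-G$ lies below a supporting line at $x_0$ on a neighborhood of that point, and it is bounded elsewhere. The probability that $\hat x$ leaves this neighborhood is exponentially small in $s$. Consequently, $B_s(g-G)(x_0)\ge-e^{-cs}$ for large $s$.

Also, $\chi^{4/3}\varphi'=-\delta/(1+\Gamma)$ has a strictly positive derivative. For large $s$, (10) now gives

$$
B_sg(x_0)>\chi(x_0)\varphi(x_0)/2=\chi(x_0)\bar\kappa(x_0)/2 .
$$

This contradicts the definition of $\bar\kappa$.

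Hence $\bar\kappa$ equals a constant $\kappa_0$, which is finite because $\kappa$ is finite almost everywhere. The function $\tilde g=g-\kappa_0\chi/2$ is concave and vanishes at $0$ and $1$. At every point it satisfies

$$
B_s\tilde g\le(1-q)^s\kappa_0\chi/2\longrightarrow0 .
$$

We finish with the parabola argument of Bajšanski and Bojanić [15]. If $\tilde g\ne0$, then for small $\delta>0$ the function $\tilde g-\delta\chi$ attains its maximum at an interior point $x$. There $B_s(\tilde g-\delta\chi)(x)\ge0$, so $B_s\tilde g(x)\ge\delta q\chi(x)$ for all $s$. This is a contradiction, and so $g=\kappa_0\chi/2$. ∎

**Theorem 3.** Let $l=2$ and $q\in(0,1]$, and let $g$ be an impurity that is not a multiple of $\chi$. There is a set of error rates $p\in(0,1/2)$ of positive Lebesgue measure with the following property. For each such $p$ there is $c>0$ such that, under Assumption 1 with $nd\le cm$, whp $z^*$ is not a minimizer of $(\mathrm P_g)$.

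*Proof.* By Proposition 3 and symmetry, the regular points $p\in(0,1/2)$ with $\sup_sB_sg(p)>B_\infty g(p)$ have positive measure. Fix such a $p$, abbreviate $b_s=B_sg(p)$, and choose $s$ with $\eta=b_s-b_\infty>0$.

Let $a,b$ be a closest pair of strains. Replace their two groups by one group of $s$ reads of strain $a$ and one group containing the other $n_a+n_b-s$ reads.

Consider a site where the two strains agree. By symmetry we may take $x$ to be the fraction of flipped entries, so a group of $t$ reads has expected cost $qt\,g(p)-b_t$. The expected change in cost at this site is

$$
b_{n_a}+b_{n_b}-b_{n_a+n_b-s}-b_s=-\eta+o(1).
$$

Subtracting from $g$ its tangent line at $p$ does not affect the change. By regularity, the resulting function is bounded in absolute value by $C(x-p)^2$. Since $\mathbb E[N^2(\hat x-p)^4]\le C$, the change has bounded variance.

At each of the other $d$ sites, the change is at most $n\,g(1/2)$. Moreover $d=o(m)$, since $nd\le cm$. By Chebyshev's inequality, the total change is whp at most

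$$
-(\eta-o(1))m+nd\,g(1/2).
$$

This is negative if $c<\eta/g(1/2)$. ∎

**Remark 1.** For the logarithmic loss, the conclusion holds at every $p\in(0,1/2)$. Indeed, (10) needs smoothness only near $x$. Here $\varphi=1/\chi$, and the coefficient of $1/(qs)$ in (10) is $(1/\chi-1)/12>0$.

### 4.2 Size constraints for closely related strains

The obstruction in Theorem 1 comes from small groups, so it is natural to exclude them. Let (P2) be problem (P0) with the additional constraint

$$
|J_a|\ge(\ln m)/\beta\qquad\text{for all }a\in[k].
$$

Minimum group sizes have been used for $k$-means [16], as has enumeration over a small sample [17]. We combine the two ideas.

> **Algorithm 1 (Size-constrained completion).** Input: $R$, $\Omega$, $k$, $\pi$, $\beta$.
>
> 1. Sample $n'=\min\{n,\lceil4(\ln m)/(\pi\beta)\rceil\}$ reads uniformly without replacement.
> 2. Solve (P2) on the sample by enumerating assignments and using plurality votes.
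> 3. Assign every read to the representative with which it has the fewest mismatches.

**Theorem 4.** Under Assumption 1 and (B), problem (P2) recovers $R^*$. Moreover, Algorithm 1 returns $R^*$ whp in polynomial time, with an exponent depending on $k$, $\pi$ and $\beta$.

*Proof.* By (B), the true solution is feasible, so a minimizer has nonpositive excess cost. Proposition 2(iii) gives $\sum_a\Phi(J_a)\le Cn=o(nd)$. By Proposition 1(iv) and (iii), the minimizer is the true solution up to relabeling.

If $n'<n$, then whp each strain has at least $\pi n'/2\ge2(\ln m)/\beta$ sampled reads. In either case, the sample satisfies (B) and Assumption 1 with $\pi/2$ in place of $\pi$. Step 2 therefore returns the true strains whp. Step 3 is correct by Proposition 1(iii) with $h=1$. The enumeration covers $k^{n'}=m^{O(1)}$ assignments. ∎

By Proposition 1(i) and (ii), reversing either inequality in (B) makes maximum likelihood fail even when the true groups, or respectively the true strains, are revealed.

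## 5 Application to closely related viral strains

Consider two strains with frequencies $\pi\le1/2$ and $1-\pi$. Suppose that they differ at $d=\lceil m^\alpha\rceil$ sites, where $0<\alpha<1$. Substituting into Theorems 1, 2 and 4 gives the following thresholds $n^*$. Under Assumption 1, each problem recovers $R^*$ if $n\succ n^*$ and fails if $n\prec n^*$. For (P2), failure occurs because the true solution is infeasible.

| Problem | Threshold $n^*$ |
|---|---|
| (P0) | $\dfrac{\gamma}{q\theta\pi}\,m^{1-\alpha}$ |
| (P1), $\alpha<1/2$ | $\dfrac{2(1-2\alpha)\tau^2}{q^2\theta^4\pi(1-\pi)}\,m^{1-2\alpha}\ln m$ |
| (P1), $\alpha\ge1/2$ | $\dfrac{\ln m}{\pi\beta}$ |
| (P2) | $\dfrac{\ln m}{\pi\beta}$ |

For $\alpha\ge1/2$, the relaxation needs asymptotically the same number of reads as plurality voting with known groups. The discrete problem needs exponentially more. For $\alpha<1/2$, the relaxation also needs polynomially many reads. With binary labels, Theorem 3 shows that no other symmetric entrywise loss improves on it at all error rates, whereas the size constraint does.

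**Remark 2.** Two processing steps used in the experiments of [1] would not remove the lower bound for (P0).

- *Deleting sites at which all strains agree.* Add a third strain that differs from the first at every site. Then no site is deleted, and $\Phi_*\le nd/2$ still holds.
- *Pruning small groups after solving.* By Theorem 1(iii), fewer than $k$ groups survive, whatever fixed number of groups was allowed. The size bound in (P2) works because it is imposed during the optimization.

## 6 Conclusion

Under independent observations and uniform label flips at fixed rates, we have determined the recovery threshold of MEC and, for $d/\ln n\to\infty$, that of its least-squares relaxation. For closely related strains the relaxation can need exponentially fewer reads. Among symmetric entrywise losses for binary labels, least squares alone, up to equivalence, avoids the $\Omega(m/d)$ lower bound at every error rate.

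Three questions remain open. First, our thresholds describe global minimizers and do not show that the inner iteration of LCMC reaches one. In high-dimensional Gaussian mixtures, Lloyd's iteration can stop at almost any partition [18]. Second, short reads have contiguous observation patterns, which our model does not cover. Third, the characterization of losses is proved only for two labels.
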